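# Fading Links: Decay of Network Localized Granger Causality with Model Order under Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Granger causality (GC) between cortical sources can be assessed by fitting a latent vector autoregressive (VAR) model directly to magnetoencephalography (MEG) data. Network Localized Granger Causality (NLGC) scores a link by the log-likelihood that is lost when the link is deleted and the model is refitted. For directly observed sources, the population deviance per sample stays above Geweke's measure at every model order $K$. Here, we ask what happens to it under sensor noise. For stable Gaussian VAR sources with uncorrelated innovations, observed in white noise of known nonsingular covariance, we show that it tends to zero as $K$ grows, for every link and every lead field. Suppose further that there are at least three sources, the lead field has full column rank, and the link is present at its sender's longest lag. We then obtain the exact law $(\sqrt2/\pi)\,\kappa^\star\sqrt{\log K/K}$. The explicit constant $\kappa^\star$ is the cost of hiding a spectral notch under the noise floor, and is the same for strong and weak links from a given sender. We also show that every network is imitated, with error $O(\sqrt{\log K/K})$, by a feedforward network in any prescribed direction. When sources outnumber sensors by at least two, any single link can be deleted at no cost at twice the true order, for almost every lead field.

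**Keywords:** MEG, Granger causality, state-space models, model order, measurement noise, logarithmic capacity

---

## 1. Introduction

Granger causality measures how much the past of one signal adds to the prediction of another (Granger, 1969; Geweke, 1984). In practice it is computed from autoregressions of a finite order $K$. The choice of $K$ is usually treated as a matter of estimation accuracy, because the population measure settles to a positive limit for every existing link as $K$ grows.

Measurement noise can create spurious links and mask real ones (Newbold, 1978; Solo, 2016). A well-established remedy is to place the VAR model on latent sources and to model the noise explicitly (Nalatore et al., 2007; Cheung et al., 2010; see Elvira, 2026, for a recent review). The NLGC framework of Soleimani et al. (2022) adds a likelihood-ratio test to this approach. It fits the latent model with and without a given link, and uses the difference of the sensor log-likelihoods as its GC metric. This raises a question that, to our knowledge, has not been asked: *does the NLGC metric also settle to a measure of link strength as the order grows?*

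Two lines of earlier work come closest. First, Anderson et al. (2019) showed that weak noise distorts the GC of the *observed* series only slightly. Their result does not involve refitting a latent model. Second, Sims (1972) and Pötscher (2002) showed that inference on long-lag models can be ill-posed. A related analytic fact is that any function can be approximated on part of the spectrum by causal filters, which then grow large on the remaining part (Baratchart and Leblond, 1998). Likewise, a process whose spectrum vanishes on an arc is predictable with exponentially small error (Rosenblatt, 1957). These facts underlie our mechanism, but they do not give the likelihood cost of deleting a link.

In this paper, we show that the answer is no. With any nonsingular sensor noise, the population NLGC metric of every link tends to zero. We determine its rate of decay and the exact constant for at least three sources, a lead field of full column rank, and links present at their sender's longest lag. The leading term measures how cheaply a narrow frequency band can be removed from the sources, and it can be set by a source unrelated to the link. We also give two counterparts at finite orders, and a constraint that prevents the decay in the setting of the exact law.

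## 2. Results

### 2.1. Overview of the Decay Law

We consider $M$ sources and $N$ sensors obeying

$$\mathbf y_t=C\mathbf x_t+\mathbf n_t,\qquad \mathbf x_t=\sum_{k=1}^{K}A_k\mathbf x_{t-k}+\mathbf w_t, \tag{1}$$

where $\mathbf n_t$ has known covariance $R\succ0$ and $\mathbf w_t$ has covariance $Q=\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2)$. The data come from a fixed stable model of order $K_0$. We write $\mathcal F^{[K]}_{(j\mapsto i)}$ for the population deviance per sample between this model and the best model of order $K$ without the link $(j\mapsto i)$. We call it the *NLGC rate*. Under the conditions of Theorem 1, our main result is

$$\mathcal F^{[K]}_{(j\mapsto i)}\sim\frac{\sqrt2}{\pi}\,\kappa_j^\star\sqrt{\frac{\log K}{K}},\qquad K\to\infty. \tag{2}$$

The mechanism is as follows. A reduced model can reproduce the effect of the link by regressing the sender on the *future* of other sources. A causal filter of order $K$ can imitate such a regression outside a band of width $\delta$, with an error exponentially small in $K\delta^2$. Inside the band its gain is very large, so the reduced model must suppress its input there. Without noise, the likelihood penalizes this notch by its depth as well as its width. With noise, the sensor spectrum never falls below $R$, and only the width matters. Balancing the width against the error gives $\delta\asymp\sqrt{\log K/K}$.

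### 2.2. An Illustrative Example

Take three sources with $C=R=I$, so that there is no field spread, and let

$$x_{1,t}=w_{1,t},\qquad x_{2,t}=a\,x_{1,t-1}+w_{2,t},\qquad x_{3,t}=w_{3,t},$$

with innovation variances $1$, $1$ and $s\in(0,1]$. Geweke's measure for $(1\mapsto2)$ is $\log(1+a^2)$. In contrast, for every $a\ne0$,

$$\mathcal F^{[K]}_{(1\mapsto2)}\sim\frac{\sqrt2}{\pi}\big(s-\log(1+s)\big)\sqrt{\frac{\log K}{K}}. \tag{3}$$

The coupling $a$ does not appear in Eq. (3). The leading term is determined by the power of source 3, which is independent of both ends of the link.

### 2.3. Reversal of Link Direction

Theorem 2 shows that many links can be removed at once. For any lead field and any ordering of the sources, some model of order $K$ has all its links pointing forward in that ordering and fits the sensors with deviance rate $O(\sqrt{\log K/K})$. A purely top-down network can therefore be imitated arbitrarily well by a purely bottom-up one. The same upper bound follows for tests between disjoint groups of sources, such as cortical patches with several eigenmodes, or lobes.

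### 2.4. Finite Model Orders

Theorem 3 gives two results that do not need large $K$. If $N\le M-2$, then for almost every lead field the rate of every single link is exactly zero from order $2K_0$ onward. If two sources are unconnected to all others, their signal-to-noise ratios bound the rate of every link already at order $K_0$, however strong that link is.

## 3. Discussion and Concluding Remarks

The NLGC metric extends the classical one formally, but the two behave differently as the order grows. For noisy measurements, the finite order is a substantive assumption, and the likelihood evidence per sample for a link vanishes as it is relaxed. This is not special to one statistic: by Proposition 1, the NLGC rate bounds the exponential decay of every valid $p$-value.

The analysis also suggests a safeguard. When the lead field has full column rank and the link is present at its sender's longest lag, a reduced model can fit well only by making the receiver almost perfectly predictable (Proposition 2). A fixed lower bound on the receiver's innovation variance therefore keeps the rate away from zero at all orders.

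Our results have several limitations. First, Eq. (2) lets the recording length grow before the order does, and for weak links it becomes accurate only at large $K$. Second, we do not determine the constant for two sources or for rank-deficient lead fields. For links absent at their sender's longest lag, our bounds differ by a factor $\sqrt{\log K}$. Finally, we study the population likelihood, and do not analyze the de-biasing terms of NLGC. The reduced models we construct can have large coefficients, so an $\ell_1$ penalty at a fixed recording length, or a local optimizer, may exclude them. Our results therefore do not show that any reported cortical network is wrong.

## 4. Theory and Methods

### 4.1. Main Problem Formulation

The noises in Eq. (1) are independent Gaussian white sequences, and all processes are stationary. Let $\mathbb T$ be the unit circle and $m$ its normalized arc length. A polynomial or rational function is called *real* if its coefficients are real. We encode the source parameters by

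$$P(z)=Q^{-1/2}\Big(I-\sum_{k=1}^KA_kz^k\Big).$$

A *model of order $K$* is thus a real $M\times M$ polynomial $P$ of degree at most $K$, invertible for $|z|\le1$, with $P(0)$ diagonal and positive. It is *reduced* for $(j\mapsto i)$, $j\neq i$, if $P_{ij}\equiv0$. Its source spectrum on $\mathbb T$ is $S_P=(P^*P)^{-1}$. The true model is $P_0$, of order $K_0\ge1$, with spectrum $S_0$.

For $S\succeq0$, put $f=CSC^\top+R$ and $f_0=CS_0C^\top+R$, and define

$$\Delta(S_0,S)=\operatorname{tr}(f^{-1}f_0)-\log\det(f^{-1}f_0)-N,\qquad \mathcal L(P)=\int_{\mathbb T}\Delta(S_0,S_P)\,dm .$$

Then $\mathcal L(P)$ is twice the Kullback–Leibler rate between the two sensor processes. The NLGC rate is

$$\mathcal F^{[K]}_{(j\mapsto i)}=\inf\{\mathcal L(P):\ P\text{ is a reduced model of order }K\}.$$

For GC as such a projection in the fully observed case, see Oizumi et al. (2016). The following standard facts give the rate its statistical meaning.

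**Proposition 1.** *Fix $K\ge K_0$, and let $T$ be the recording length.*

*(a) Let the full and reduced fits maximize the penalized likelihood over a compact set $\Theta$ of models of order $K$, with $\ell_1$ penalty weights $o(T)$. Suppose $\Theta$ contains $P_0$ and a reduced model. Then the deviance difference divided by $T$ converges almost surely to the minimum of $\mathcal L$ over the reduced models in $\Theta$. The infimum of this limit over $\Theta$ is $\mathcal F^{[K]}_{(j\mapsto i)}$.*

*(b) If $p_T$ is a valid $p$-value under every reduced model of order $K$, then $\limsup_T(-2/T)\log p_T\le\mathcal F^{[K]}_{(j\mapsto i)}$ almost surely.*

*Proof.* See Appendix C.1. ∎

### 4.2. Overview of the Directly Observed Case

For comparison, suppose $C=I$ and $R=0$. Let $v_l$ be the mean squared error of the $l$th equation of $P$ under the true law, and let $\sigma_{0,l}^2$ be the true innovation variance. Then

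$$\mathcal L(P)=\sum_l\Big(\frac{v_l}{\sigma_l^2}-1+\log\frac{\sigma_l^2}{\sigma_{0,l}^2}\Big)\ \ge\ \log\frac{v_i}{\sigma_{0,i}^2}.$$

For a reduced model of any order, the right side is at least Geweke's conditional measure. Hence no decay occurs without noise.

### 4.3. The Cost of a Spectral Notch

Suppose $C$ has full column rank, and put $\Xi=(C^\top R^{-1}C)^{-1}$. Then $\Delta$ is unchanged if we replace $f$, $f_0$, $N$ by $S+\Xi$, $S_0+\Xi$, $M$. For $z\in\mathbb T$ and $v\in\mathbb C^M\setminus\{0\}$, the cost of silencing the combination $v^*\mathbf x$ at $z$ is

$$\kappa(z,v):=\min_{S\succeq0,\ Sv=0}\Delta(S_0(z),S)=\frac{v^*S_0v}{v^*\Xi v}+\log\frac{v^*\Xi(S_0+\Xi)^{-1}\Xi v}{v^*\Xi v}. \tag{4}$$

To verify this, change coordinates so that $\Xi=I$ and $v=e_1$. Then $f=\operatorname{diag}(1,F)$, and the best $F$ is the corresponding block of $f_0$. In the original coordinates, the minimizer is

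$$S=\Pi S_0\Pi^*,\qquad \Pi=I-\frac{\Xi vv^*}{v^*\Xi v}. \tag{5}$$

By the Cauchy–Schwarz inequality, $\kappa(z,v)\ge s-\log(1+s)$ with $s=v^*S_0v/v^*\Xi v$. Equality holds when $v$ is an eigenvector of $\Xi^{-1}S_0$. We define

$$\kappa_j(\omega)=\min_{v\ne0,\ v_j=0}\kappa(e^{\mathrm i\omega},v),\qquad \kappa_j^\star=\min\Big\{\kappa_j(0),\ \kappa_j(\pi),\ \sqrt2\min_\omega\kappa_j(\omega)\Big\}.$$

The function $\kappa_j$ is continuous, even and positive. At $\omega\in\{0,\pi\}$ its minimum is attained by a real $v$. Indeed, the two ratios in Eq. (4) are then a convex combination of their values at $\operatorname{Re}v$ and $\operatorname{Im}v$, and $x+\log y$ is concave. In Section 2.2, $v=e_3$ is optimal at every frequency, which gives the constant in Eq. (3).

### 4.4. Characterization of the NLGC Rate

Let $d$ be the largest lag at which column $j$ of the true $A_k$ is nonzero. We call $(j\mapsto i)$ a *leading* link if $[A_d]_{i,j}\ne0$. Every link of a VAR(1) model is leading. So is every link whose $K_0$ coefficients are drawn from a density.

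**Theorem 1.** *Suppose $C$ has full column rank. If $M\ge3$ and $(j\mapsto i)$ is a leading link, then*

$$\lim_{K\to\infty}\sqrt{\frac K{\log K}}\ \mathcal F^{[K]}_{(j\mapsto i)}=\frac{\sqrt2}{\pi}\,\kappa_j^\star .$$

*The upper bound holds for every link when $M\ge3$, and the lower bound holds for every leading link when $M\ge2$. Every existing link satisfies $\liminf_K\sqrt K\,\mathcal F^{[K]}_{(j\mapsto i)}>0$.*

*Proof.* See Appendix B. ∎

Thus all leading links from one sender have asymptotically equal rates. The factor $\sqrt2$ inside $\kappa_j^\star$ arises because a notch at an interior frequency must be repeated at its negative. The lower bound rests on the following inequality.

**Proposition 2.** *Suppose $C$ has full column rank and $(j\mapsto i)$ is a leading link. There is a constant $c$, independent of the order, such that every reduced model $P$ has receiver innovation variance $\sigma_i^2\le c\,\mathcal L(P)\,e^{c\mathcal L(P)}$.*

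*Proof.* See Appendix B.1. ∎

The remaining results allow rank-deficient lead fields.

**Theorem 2.** *For every $C$ and every ordering of the sources, there are models $P$ of order $K$, with no link from a later to an earlier source, such that $\mathcal L(P)=O(\sqrt{\log K/K})$.*

*Proof.* See Appendix C.2. ∎

**Theorem 3.** *(a) Let $1\le N\le M-2$ and fix $P_0$. For Lebesgue-almost every $C$, each link has a reduced model of order $2K_0$ with exactly the true sensor law.*

*(b) Let $C$ be arbitrary, with columns $\mathbf c_l$. Suppose that two sources $a,b\notin\{i,j\}$ have no links to or from other sources. With $s_l=[S_0]_{l,l}\,\mathbf c_l^\top R^{-1}\mathbf c_l$, every $K\ge K_0$ satisfies*

$$\mathcal F^{[K]}_{(j\mapsto i)}\le\frac12\int_{\mathbb T}(s_a+s_b)^2\,dm .$$

*Proof.* See Appendix C.3. ∎

## Appendix A. Notch Polynomials

Constants in $\lesssim$ and $O(\cdot)$ may depend on $P_0$, $C$, $R$ and on quantities declared fixed. They never depend on the order, the frequency or the fitted model.

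### Appendix A.1. Standard Facts

We have $\Delta=\sum_l(\lambda_l-1-\log\lambda_l)$, where the $\lambda_l$ are the eigenvalues of $f^{-1}f_0$, and $f\succeq R$. This gives two properties.

**(P1)** For $S$ in a bounded set, $\Delta$ is uniformly continuous and $\Delta\lesssim\|S-S_0\|^2$.

**(P2)** If $C$ has full column rank, then $\min(1,\|S-S_0\|^2)\lesssim\Delta$ and $\log(1+\|S\|)\lesssim1+\Delta$.

We also use three published results.

**(F1)** *Fejér–Riesz* (Dritschel and Rovnyak, 2010). A real matrix Laurent polynomial $W$ of degree $n$ that is positive definite on $\mathbb T$ equals $\Omega^*\Omega$ there. Here $\Omega$ is a real polynomial of degree at most $n$, invertible for $|z|\le1$. There is also a factorization $\Omega\Omega^*$ of this kind. In the scalar case we always take
$$\Omega(z)=\exp\Big(\frac12\int\frac{\zeta+z}{\zeta-z}\log W(\zeta)\,dm(\zeta)\Big).$$

**(F2)** *Bernstein–Walsh* (Ransford, 1995). Let $g$ be a polynomial of degree at most $K$, with $|g|\le L$ on a closed set $\mathcal E\subset\mathbb T$ of positive length. Then
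$$\log\frac{|g(0)|}L\le\int\log^+\frac{|g|}L\,dm\le-K\log\operatorname{cap}\mathcal E .$$
This is the usual pointwise bound integrated over $\mathbb T$, where the Green function of $\mathcal E$ has mean $-\log\operatorname{cap}\mathcal E$.

**(F3)** *Capacity* (Dubinin and Karp, 2011, Eq. (6) of the arXiv version). Divide $\mathbb T$ into arcs of lengths $\pi\beta_k$. If a closed set $\mathcal E\subset\mathbb T$ omits length $\gamma_k$ from the $k$th arc, then
$$\operatorname{cap}\mathcal E\ge\prod_k\big(\cos(\gamma_k/2\beta_k)\big)^{\beta_k^2/2}.$$

### Appendix A.2. Construction

The first lemma adapts the Chebyshev window of Dolph (1946) to a conjugate pair of frequencies.

**Lemma 1.** *Fix a root of unity $z_0$. Put $\chi=1$ if $z_0=\pm1$, and $\chi=2$ otherwise. Let $n\to\infty$ and $\delta\to0$ with $1\le n\delta^2=O(\log n)$. There are real polynomials $\Psi$ of degree at most $n$, and partitions of $\mathbb T$ into a pass set, a rim and a core, with the following properties for large $n$.*

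*(a) On the pass set, $|\Psi|\le1$. The rim has measure $o(\delta)$. The core lies within angle $\delta$ of $\{z_0,\bar z_0\}$, and $|\Psi|\ge\exp(n^{1/3})$ on it.*

*(b) For fixed $\rho\in[0,1)$ and all $|z|\le\rho$,*
$$\log|\Psi(z)|\ge\frac{1-\rho}{1+\rho}\cdot\frac{\chi n\delta^2}8-1 .$$

*Proof.* Fix $k\ge2$ with $z_0^k=1$. Put $\epsilon=k^2\delta^2/2$ and $l=\lfloor n/2k\rfloor$. With $\mathsf T_l$ the Chebyshev polynomial, define

$$\phi(z)=\frac1{2k}\sum_{a\in\{z_0,\bar z_0\}}\frac{a+z}{a-z},\qquad X=\frac{z^k+z^{-k}}2+\epsilon\,\frac{z^{-k}-z^k}2\,\phi,\qquad \Psi=z^{kl}\,\mathsf T_l(X).$$

The function $(z^{-k}-z^k)\phi/2$ is a real Laurent polynomial of degree $k$ and is real-valued on $\mathbb T$. It equals $1$ at $z_0$ and $\bar z_0$, and vanishes at the other $2k$th roots of unity. In particular, $\Psi$ is a real polynomial of degree at most $n$.

For (a), let $\theta$ be the angular distance from $z\in\mathbb T$ to the nearest $2k$th root of unity. If that root is not $z_0$ or $\bar z_0$, then $|X|\le\cos k\theta+O(\epsilon\theta)$. This is at most $1$ unless $\theta=O(\delta^2)$. Otherwise, $X=\cos k\theta+\epsilon+O(\epsilon\theta)$. Then $|X|\le1$ for $\theta\ge\delta+\delta^{4/3}$, and $X-1\gtrsim\delta^{7/3}$ for $\theta\le\delta-\delta^{4/3}$.

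Take the latter region as the core, $\{|X|\le1\}$ as the pass set, and the rest as the rim. The rim has measure $O(\delta^{4/3})$. On the core, $\log|\Psi|\gtrsim n\delta^{7/6}\ge n^{5/12}$.

For (b), write $\Psi=(\lambda_+^l+\lambda_-^l)/2$, where $\lambda_\pm$ are the roots of

$$(\lambda-1)(\lambda-z^{2k})=\epsilon(1-z^{2k})\phi\,\lambda .$$

Uniformly on $|z|\le\rho$, we have $\lambda_+=1+\epsilon\phi+O(\epsilon^2)$ and $|\lambda_-|\le\rho^{2k}+O(\epsilon)$. The claim follows from $l\epsilon^2\to0$ and $\operatorname{Re}\phi\ge\frac\chi{2k}\cdot\frac{1-\rho}{1+\rho}$. ∎

**Lemma 2.** *Fix $\rho\in(0,1)$ and a real rational function $b$ without poles in $\rho\le|z|\le1/\rho$. Let $\Psi$ be a real polynomial of degree at most $n$, with $|\Psi|\ge\Lambda>0$ on $|z|=\rho$. There is a real polynomial $b_n$ of degree at most $n$ such that $b_n(0)=0$ and*
$$|b_n-b|\lesssim|\Psi|/\Lambda+\rho^n\quad\text{on }\mathbb T .$$

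*Proof.* We use Hermite's interpolation formula. Split the Laurent series of $b/z$ into its nonnegative and negative powers. Truncate the first part below degree $n$, with error $O(\rho^n)$. The second part is

$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\frac{b(\zeta)}{\zeta(z-\zeta)}\,d\zeta .$$

Inserting the factor $1-\Psi(z)/\Psi(\zeta)$ turns it into a real polynomial of degree below $n$, with error $O(|\Psi(z)|/\Lambda)$. Add the two polynomials and multiply by $z$. ∎

**Lemma 3.** *Fix $t\ge0$. For large $n$ there is a real polynomial $\nu$ of degree at most $n$, without zeros in $|z|\le1$, such that $\nu(0)=e^t$ and $|\nu|\ge1$ on $\mathbb T$. Outside a set of measure $O(n^{-1/2})$, it satisfies $|\nu|^2\le1+n^{-2}$.*

*Proof.* Apply Lemma 1 with $z_0=1$ and $n\delta^2=8(t+2)$. Define $\nu$ by (F1) from $|\nu|^2=1+\eta^2|\Psi|^2$. The value $\log\nu(0)$ is continuous in $\eta$ and vanishes at $\eta=0$. At $\eta=1/n$ it is at least

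$$\int_{|\Psi|>1}\log(|\Psi|/n)\,dm\ \ge\ \log|\Psi(0)|-O(\delta\log n)\ \ge\ t+1-o(1).$$

Hence some $\eta\in[0,1/n]$ gives $\nu(0)=e^t$. ∎

## Appendix B. Proof of Theorem 1

Throughout, $C$ has full column rank and $p=P_0e_j$. For a model $P$ we abbreviate $\Delta=\Delta(S_0,S_P)$ and $\mathcal L=\mathcal L(P)$. By (P2), we can fix $\Delta_0>0$ such that $\Delta\le\Delta_0$ implies $\|S_P^{\pm1}-S_0^{\pm1}\|\lesssim\sqrt\Delta$.

### Appendix B.1. Lower Bounds

*Proof of Proposition 2.* The column $p$ has degree $d$, so

$$G(z)=z^d\,p(1/z)^\top P_0(z)P(z)^{-1}e_i$$

is analytic for $|z|\le1$. At the origin, $G(0)=-[A_d]_{i,j}\,\sigma_i/\sigma_{0,i}^2$, where $A_d$ and $\sigma_{0,i}$ are the true parameters.

On $\mathbb T$ we have $e_j^\top S_P^{-1}P^{-1}e_i=\overline{P_{ij}}=0$. Therefore

$$|G|=\big|e_j^\top S_0^{-1}P^{-1}e_i\big|=\big|e_j^\top(S_0^{-1}-S_P^{-1})P^{-1}e_i\big| .$$

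Recall that $\|P^{-1}\|^2=\|S_P\|$. Where $\Delta\le\Delta_0$, the last expression gives $|G|^2\lesssim\Delta$. Elsewhere, the middle expression and (P2) give $|G|^2\lesssim e^{c\Delta}$. Thus $|G|^2\lesssim\Delta e^{c\Delta}$ on all of $\mathbb T$. Subharmonicity and Jensen's inequality now give

$$\log|G(0)|^2\le\int\log|G|^2\,dm\le\log\mathcal L+c\mathcal L+O(1).\qquad∎$$

*Leading links.* It suffices to consider reduced models of orders $K\to\infty$ with $\mathcal L=O(\sqrt{\log K/K})$. By Proposition 2,

$$\log P_{ii}(0)=-\log\sigma_i\ge\big(\tfrac14-o(1)\big)\log K. \tag{B.1}$$

Fix $\varepsilon\in(0,1)$. There is a fixed $L$ such that $\Delta(S_0(e^{\mathrm i\omega}),S)\ge(1-\varepsilon)\kappa_j(\omega)$ whenever $v^*Sv\le L^{-2}$ for some unit vector $v$ with $v_j=0$. Otherwise, (P2) would give a convergent sequence of counterexamples whose limit contradicts the definition of $\kappa_j$.

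Let $\mathcal N=\{z\in\mathbb T:|P_{ii}(z)|>L\}$, which is symmetric under conjugation. The row $r=e_i^\top P$ satisfies $rS_Pr^*=1$ and $r_j=0$. Taking $v=r^*/\|r\|$ shows that $\Delta\ge(1-\varepsilon)\kappa_j$ on $\mathcal N$.

Fix $\eta\in(0,\pi/2)$ such that $\kappa_j\ge(1-\varepsilon)\kappa_j^\star$ within $\eta$ of $0$ and of $\pi$. Let $\gamma_0,\gamma_1,\gamma_2$ be the lengths of $\mathcal N$ over the angles $[0,\eta]$, $[\eta,\pi-\eta]$ and $[\pi-\eta,\pi]$. Put $\gamma=\gamma_0+\gamma_1/\sqrt2+\gamma_2$. Since $\kappa_j\ge\kappa_j^\star/\sqrt2$ everywhere,

$$\mathcal L\ge(1-\varepsilon)^2\kappa_j^\star\,\gamma/\pi. \tag{B.2}$$

In particular, $\gamma\to0$. Choose $\omega_*\in[\eta,\pi-\eta]$ that splits the length $\gamma_1$ equally, and cut $\mathbb T$ at the angles $0$, $\pi$ and $\pm\omega_*$. All four arcs have length at least $\eta$. By (F3) and the triangle inequality in $\mathbb R^2$,

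$$-\log\operatorname{cap}(\mathbb T\setminus\mathcal N)\le\frac{1+o(1)}8\Big[\big(\gamma_0+\tfrac{\gamma_1}2\big)^2+\big(\gamma_2+\tfrac{\gamma_1}2\big)^2\Big]\le\frac{1+o(1)}8\,\gamma^2 .$$

Applying (F2) to $P_{ii}$ and using Eq. (B.1) gives $\gamma^2\ge(2-o(1))\log K/K$. Substitute this into Eq. (B.2) and let $\varepsilon\to0$. ∎

*Arbitrary links.* Suppose that $\sqrt K\,\mathcal L\to0$ along a sequence of reduced models, and put $U=PP_0^{-1}$. On $\mathbb T$,

$$U^{-1}U^{-*}=I+P_0(S_P-S_0)P_0^* .$$

Thus (P2) gives $\log^+\|U^{-1}\|\lesssim\sqrt\Delta+\Delta$. On $\mathcal E=\{\Delta\le\Delta_0\}$, the matrix $P$ is uniformly bounded and $\log^+\|U\|\lesssim\sqrt\Delta$. The complement of $\mathcal E$ has measure $O(\mathcal L)$. Applying (F2) to each entry of $P$, and (F3) with two half circles, gives

$$\int_{\mathbb T\setminus\mathcal E}\log^+\|U\|\,dm\lesssim\mathcal L+K\mathcal L^2\to0 .$$

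Hence $\int\log^+\|U^{\pm1}\|\,dm\to0$. By subharmonicity and Montel's theorem, a subsequence of $U$ converges in the open disc to an analytic function that is unitary at every point. By the maximum principle this limit is constant. It equals $I$, because $U(0)$ is diagonal and positive. Then $P\to P_0$, which contradicts $P_{ij}\equiv0$ for an existing link. ∎

### Appendix B.2. A Lossless Filter That Omits the Sender

We next construct a row of a lossless filter bank, in the sense of Vaidyanathan (1993), subject to interpolation constraints.

**Lemma 4.** *Let $M\ge3$ and let $z_0$ be a root of unity. Let $u_*$ be a unit row with $u_*p(z_0)=0$, real if $z_0=\pm1$. There is a real polynomial row $u$ such that $up\equiv0$, $\|u\|=1$ on $\mathbb T$, and $u(0)$ is a positive multiple of $e_i^\top$. Moreover, $u(z_0)$ can be made arbitrarily close to a unimodular multiple of $u_*$.*

*Proof.* **Step 1: reduction to a congruence.** The Smith form of $p$ gives a real polynomial $(M-1)\times M$ matrix $B_0$ with $B_0p=0$ and full rank at every $z\in\mathbb C$. By (F1), write $B_0B_0^*=\Omega\Omega^*$, and put $B=\Omega^{-1}B_0$.

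For $|z|\le1$ the rows of $B(z)$ span the annihilator of $p(z)\neq0$, and on $\mathbb T$ they are orthonormal. Since $p_i(0)=0$, we may multiply $\Omega$ on the right by a constant orthogonal matrix so that the first row of $B(0)$ is a nonzero multiple of $e_i^\top$.

For $z\ne0$, Sylvester's rank inequality shows that

$$\Omega(z)\Omega(1/z)^\top=B_0(z)B_0(1/z)^\top$$

has rank at least $M-2$. The Smith form of $\Omega$ is therefore $\operatorname{diag}(1,\dots,1,h)$, where all zeros of $h$ lie in $|z|>1$. Consequently there is a nowhere vanishing real polynomial column $o$ with the following property: if $\psi$ is a polynomial row and $h$ divides $\psi o$, then $\psi B$ is a polynomial.

Define

$$\Theta=\begin{pmatrix}\cos\vartheta&z\sin\vartheta\\-\sin\vartheta&z\cos\vartheta\end{pmatrix}\oplus I_{M-3},\qquad \Theta o=\begin{pmatrix}o_1\\o'\end{pmatrix},$$

where $o_1$ is scalar. For all but finitely many $\vartheta\in(0,\pi/2)$, the column $o'$ is nonzero at every zero of $h$. Fix such a $\vartheta$. By Bézout's identity, there is a real polynomial row $a$ with $ao'\equiv1\pmod h$.

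**Step 2: the value at $z_0$.** Write $u_*=(\beta_*,\alpha_*)\Theta(z_0)B(z_0)$ with $\beta_*$ scalar. After a phase change and an arbitrarily small perturbation, we may assume $\beta_*>0$.

Choose a smooth map $\mathbb T\to\mathbb C^{M-2}$ that commutes with conjugation, has constant norm, and equals $\alpha_*$ at $z_0$. Such a map exists because complex spheres are connected. Approximate it in $C^1$ by a real Laurent polynomial, and multiply by a high power of $z$ that equals $1$ at $z_0$. This gives a real polynomial row $\alpha^0$ with $\alpha^0(0)=0$. Its value at $z_0$ is as close as we wish to $\alpha_*$, and $\|\alpha^0\|^2$ is as close as we wish in $C^1(\mathbb T)$ to the constant $1-\beta_*^2$.

**Step 3: solving the congruence.** Let $\varrho$ be a real polynomial of degree below $\deg h$, with coefficient norm at most $n^{-2}$. Put $\alpha=\alpha^0+z^n\varrho a$. Then $\alpha-\alpha^0=O(1/n)$ in $C^1(\mathbb T)$.

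For large $n$, let $\beta_o$ be the factor of $1-\|\alpha\|^2$ given by (F1), and put $\beta(z)=\beta_o(1/z)$. The formula in (F1) and the $C^1$ bounds show that $\beta$ is uniformly close to $\beta_*$ on $\mathbb T$. On $|z|>1$, the function $\beta$ is bounded by $1$ and depends continuously on $\varrho$, locally uniformly.

In the algebra $\mathbb R[z]/(h)$, where $z$ is invertible, the condition $\beta o_1+\alpha o'\equiv0$ reads

$$\varrho\equiv-z^{-n}(\beta o_1+\alpha^0o'). \tag{B.3}$$

The class of $\beta$ is determined by finitely many derivatives at the zeros of $h$. It is therefore continuous in $\varrho$, and bounded uniformly in $n$ by Cauchy's estimates. The class of $z^{-n}$ tends to zero geometrically. For large $n$, the right side of Eq. (B.3) thus maps the ball of radius $n^{-2}$ into itself, and Brouwer's theorem gives a solution. If $h$ is constant, take $\varrho=0$.

Finally, put $u=\pm z^{\deg\beta_o}(\beta,\alpha)\Theta B$. By Step 1 this is a polynomial with $up=0$ and unit norm on $\mathbb T$. The polynomial $z^{\deg\beta_o}\beta$ is nonzero at the origin, while $\alpha(0)=0$. Hence $u(0)$ is a nonzero multiple of $e_i^\top$, and we choose the sign to make it positive. Steps 2 and 3 give the claim at $z_0$. ∎

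### Appendix B.3. Upper Bound

Relabel the sources so that $i=1$. Fix a root of unity $z_0=e^{\mathrm i\omega_0}$ and $\varepsilon,\rho\in(0,1)$. Let $v_*$ attain $\kappa_j(\omega_0)$, with $v_*$ real if $z_0=\pm1$. Apply Lemma 4 with $u_*$ proportional to $v_*^*P_0(z_0)^{-1}$. This gives a fixed row $u$ such that $v=(u(z_0)P_0(z_0))^*$ satisfies

$$\kappa(z_0,v)\le\kappa_j(\omega_0)+\varepsilon .$$

**Step 1: unitary completion.** Since $u(z)u(1/z)^\top=1$ and $u(0)\ne0$, the row $u$ has no zeros in $\mathbb C$. It is therefore the first row of a real polynomial matrix $E_0=\binom u{H_0}$ with constant nonzero determinant. By subtracting constant multiples of $u$, we make the first column of $H_0(0)$ vanish.

The lower right block of $(E_0E_0^*)^{-1}$ is a positive definite Laurent polynomial, so it equals some $\Omega_1^*\Omega_1$ by (F1). Its inverse is the Schur complement $H_0(I-u^*u)H_0^*$. Put

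$$H=\Omega_1H_0,\qquad b=-Hu^*,\qquad E=\binom uH,\qquad V=\binom u{H+bu}.$$

Here $b$ is a real Laurent polynomial column, and $V$ is unitary on $\mathbb T$. The polynomial $E$ is invertible for $|z|\le1$, and $E(0)=\operatorname{diag}(u_1(0),G_0)$ for an invertible $G_0$.

Let $W=VP_0$, so that $S_0=W^{-1}W^{-*}$ on $\mathbb T$. The first row of $W(z_0)$ is $v^*$, so we may write

$$\frac{W(z_0)\Xi v}{v^*\Xi v}=\binom1{g_0}.$$

With $\Pi$ as in Eq. (5), this gives

$$W(z_0)\,\Pi\,W(z_0)^{-1}=\begin{pmatrix}0&0\\-g_0&I\end{pmatrix}. \tag{B.4}$$

Choose a real polynomial column $g$ of degree at most one with $g(z_0)=g_0$. This is possible because $g_0$ is real when $z_0$ is real.

**Step 2: the reduced model.** Set

$$n'=\Big\lfloor\frac K{\sqrt{\log K}}\Big\rfloor,\qquad n=K-2n',\qquad \delta^2=\frac{1+\rho}{1-\rho}\cdot\frac{2\log K}{\chi n},$$

and put $\Lambda=K^{1/4}/e$ and $L=(\log K)^{1/8}$. Lemma 1 gives $\Psi$ with $|\Psi|\ge\Lambda$ on $|z|=\rho$. Put $\tau=|\Psi|/\Lambda$ on $\mathbb T$. Apply Lemma 2 to each entry of $b$, and define $q$ and $\nu$, the latter through (F1), by

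$$q=b_n+Lzg\Psi/\Lambda,\qquad |\nu|^2=1+L^2\tau^2 .$$

Take a singular value decomposition $\|G_0\|G_0^{-1}=U_1\operatorname{diag}(e^{t_l})U_2$, in which all $t_l\ge0$. Let $D=U_1\operatorname{diag}(\nu_l)U_2$, where $\nu_l$ comes from Lemma 3 with degree $n'$ and $\nu_l(0)=e^{t_l}$. Our model is

$$P=\begin{pmatrix}1&0\\0&D\end{pmatrix}\begin{pmatrix}\nu&0\\q&I\end{pmatrix}E\,P_0 .$$

Its degree is at most $n+n'+O(1)\le K$, and each factor is invertible for $|z|\le1$. Since $q(0)=0$ and $D(0)G_0=\|G_0\|I$, the matrix $P(0)$ is diagonal and positive. Finally, $P_{1j}=\nu up=0$. Thus $P$ is a reduced model of order $K$.

**Step 3: its loss.** On $\mathbb T$,

$$S_P=W^{-1}Y\begin{pmatrix}1&0\\0&(D^*D)^{-1}\end{pmatrix}Y^*W^{-*},\qquad Y=\begin{pmatrix}1/\nu&0\\-(q-b)/\nu&I\end{pmatrix}.$$

We have $\|q-b\|\lesssim L\tau+\rho^n$ and $\|D^{-1}\|\le1$. Hence $S_P$ and $\Delta$ are uniformly bounded. The rim and the exceptional sets of Lemma 3 have total measure $o(\delta)$, so they contribute $o(\delta)$ to $\mathcal L$. Outside them, $D^*D=I+O(n'^{-2})$, and two regions remain.

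On the pass set, $\tau\le1/\Lambda$, so $YY^*=I+O(L/\Lambda)$. By (P1),

$$\Delta=O(L^2/\Lambda^2)=O\big((\log K)^{1/4}K^{-1/2}\big)=o(\delta).$$

On the core near $z_0$, we have $\tau\to\infty$ uniformly, and $L\to\infty$. Thus $1/\nu\to0$, and $(q-b)/\nu$ equals a unimodular multiple of $g_0$ plus $o(1)$. It follows that

$$YY^*\to\operatorname{diag}(0,\ I+g_0g_0^*).$$

By Eq. (B.4), $S_P\to\Pi S_0(z_0)\Pi^*$, and so $\Delta\to\kappa(z_0,v)$ uniformly. The same limit of $\Delta$ holds near $\bar z_0$ by conjugate symmetry.

The core has measure at most $\chi\delta/\pi$. Therefore

$$\limsup_K\sqrt{\frac K{\log K}}\ \mathcal F^{[K]}_{(j\mapsto i)}\le\frac{\sqrt{2\chi}}\pi\sqrt{\frac{1+\rho}{1-\rho}}\ \big(\kappa_j(\omega_0)+\varepsilon\big).$$

Let $\varepsilon,\rho\to0$ and take the infimum over roots of unity. Since $\kappa_j$ is continuous, the resulting bound is $\sqrt2\,\kappa_j^\star/\pi$. This completes the proof of Theorem 1. ∎

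## Appendix C. Remaining Proofs

### Appendix C.1. Proof of Proposition 1

Let $\ell$ denote the sensor log-likelihood. On $\Theta$, the sensor spectra are uniformly smooth and bounded below by $R$. The strong law for Gaussian likelihoods (Dunsmuir and Hannan, 1976) gives

$$\tfrac2T\big(\ell(P_0)-\ell(P)\big)\to\mathcal L(P)$$

almost surely and uniformly on $\Theta$. The penalties are uniformly $o(T)$, and $\mathcal L\ge0=\mathcal L(P_0)$. This proves (a).

Part (b) is the bound of Bahadur and Raghavachari (Raghavachari, 1970). Fix a reduced $P$, a number $a>\mathcal L(P)/2$, and $\varepsilon>0$. By a change of measure, the event

$$\{p_T\le e^{-T(a+\varepsilon)},\ \ell(P_0)-\ell(P)\le Ta\}$$

has true probability at most $e^{-T\varepsilon}$. Apply the Borel–Cantelli lemma and the strong law, and then take the infimum over $P$, $a$ and $\varepsilon$. ∎

### Appendix C.2. Proof of Theorem 2

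Label the sources in the prescribed order. Gaussian elimination and (F1) give $S_0^{-1}=J^*\Phi^*\Phi J$ on $\mathbb T$. Here $J$ is real rational and unit lower triangular, without poles on $\mathbb T$. The matrix $\Phi$ is real rational and diagonal, and its diagonal entries are positive at $0$ and have no zeros or poles in $|z|\le1$. Fix $\rho<1$ such that neither matrix has poles in $\rho\le|z|\le1/\rho$.

Apply Lemma 1 with

$$z_0=1,\qquad n=\Big\lfloor\frac K{M+1}\Big\rfloor,\qquad \delta^2=\frac{1+\rho}{1-\rho}\cdot\frac{2\log K}n .$$

Put $\Lambda=K^{1/4}/e$ and $\tau=|\Psi|/\Lambda$. Form $J_n$ by applying Lemma 2 to the entries of $J$ below the diagonal. Let $\Phi_n$ be the Taylor polynomial of $\Phi$ of degree $n$, and define $\nu$ by $|\nu|^2=1+\tau^2$. For large $K$,

$$P=\nu^{M-1}\Phi_nJ_n$$

is a lower triangular model of order $K$.

Since $J_n$ is unit triangular, $\|J_n^{-1}\|\lesssim(1+\tau)^{M-1}$. Hence $S_P$ is uniformly bounded. On the pass set, $\|S_P-S_0\|=O(K^{-1/4})$, and the rest of $\mathbb T$ has measure $O(\delta)$. By (P1), $\mathcal L(P)=O(\delta+K^{-1/2})$. ∎

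### Appendix C.3. Proof of Theorem 3

*Part (a).* We change the hidden state without changing the output; see Hayden et al. (2017) for related equivalences of networks. Suppose the link exists. Let $r$ be row $i$ of $P_0$, divided by the greatest common divisor of its entries. Then $r$ has no zeros in $\mathbb C$, $r_j(0)=0$, and $d':=\deg r$ lies between $1$ and $K_0$.

There are real vectors $k_1,k_2$ for which $rk_1$ and $rk_2$ are coprime and of degree $d'$. To see this, choose $k_1$ generically, and then choose $k_2$ outside finitely many proper subspaces. Their resultant is thus a nonzero polynomial in $(k_1,k_2)$. The subspaces of dimension $M-N\ge2$ that contain such a pair form a nonempty Zariski open set. For almost every $C$ we can therefore take $k_1,k_2\in\ker C$, and also assume $Ce_j\neq0$.

Since the Sylvester matrix is invertible, there are real polynomials $\lambda_1,\lambda_2$ of degree below $d'$ with

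$$\lambda_1rk_1+\lambda_2rk_2=-r_j/z .$$

Put $k=z(\lambda_1k_1+\lambda_2k_2)$. Choose a real row $c^\top$ in the row space of $C$ with $c_j=1$, and define

$$P=P_0(I+kc^\top).$$

We have $Ck=0$ and $c^\top k=0$, so $\det P=\det P_0$ and $CP^{-1}=CP_0^{-1}$. Moreover, $P(0)=P_0(0)$ and $\deg P\le2K_0$. Finally, $P_{ij}=0$ because $r_j+rk=0$.

*Part (b).* Let $\mu_t$ be the autoregressive term in the true equation of source $j$. Let $\xi_t,\xi_t',\xi_t''$ be independent white noises, each with the true innovation variance of source $j$. For $\epsilon>0$, replace the equations of $a$, $j$ and $b$ by

$$x_{a,t}=\epsilon\xi_t,\qquad x_{j,t}=\mu_t+\epsilon^{-1}x_{a,t-1}+\epsilon^2\xi_t',\qquad x_{b,t}=\epsilon\mu_t+x_{a,t-1}+\epsilon^2\xi_t''.$$

In the equation of source $i$, replace $x_j$ by $x_b/\epsilon$. The result has order $K_0$, diagonal innovation covariance, and no link $(j\mapsto i)$.

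The difference $x_{b,t}/\epsilon-x_{j,t}=\epsilon\xi_t''-\epsilon^2\xi_t'$ is white noise of size $O(\epsilon)$. The sources other than $a,b$ therefore obey their original stable recursion, with $w_{j,t}=\xi_{t-1}$ and an $O(\epsilon)$ additive input. Hence the model is stable. As $\epsilon\to0$, its spectrum converges uniformly to $S_0$ with rows and columns $a,b$ set to zero.

In this limit,

$$f_0-f=[S_0]_{a,a}\mathbf c_a\mathbf c_a^\top+[S_0]_{b,b}\mathbf c_b\mathbf c_b^\top .$$

Since $f\succeq R$, the eigenvalues of $f^{-1}f_0$ are $1+\lambda_l$ with $\lambda_l\ge0$ and $\sum_l\lambda_l\le s_a+s_b$. The inequality $\lambda-\log(1+\lambda)\le\lambda^2/2$ then gives $\Delta\le(s_a+s_b)^2/2$. Integrating over $\mathbb T$ proves the claim. ∎
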